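# The Optimal Exponent for Approximating Monotone Multi-Parametric Minimum Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $K$-parametric minimum $s$-$t$-cut problem, arc costs are affine functions of $K$ nonnegative parameters with nonnegative integer coefficients. A $(1+\varepsilon)$-approximation set contains a $(1+\varepsilon)$-approximate cut for every parameter vector. Helfrich, Herzel, Ruzika, and Thielen compute such a set with about $\varepsilon^{-K}$ cuts. They observe that an FPTAS is best possible even for source-sink monotone instances. We determine how far the exponent can be lowered on these instances. For every fixed $K\ge2$, and up to factors polynomial in the instance size, the answer is
$$\gamma_K=\frac{K(K-1)}{2K-1}.$$

For every $\gamma<\gamma_K$ and all sufficiently small $\varepsilon$, we construct monotone instances of encoding length polynomial in $\log\frac1\varepsilon$ that require $\varepsilon^{-\gamma}$ cuts. Conversely, a randomized algorithm computes an approximation set for every monotone instance in expected time $\varepsilon^{-\gamma_K}$ times a polynomial in the instance size and $\log\frac1\varepsilon$. Without monotonicity, the exponent is at least $K/2$. For two parameters, the optimal exponent is thus $2/3$ with monotonicity and at least $1$ without it.

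## 1 Introduction

When the costs in a network depend on unknown parameters, a single minimum cut is of little use. One asks instead for a small set of cuts that serves all parameter values.

Throughout, the number $K$ of parameters is fixed. An instance of the *$K$-parametric minimum $s$-$t$-cut problem* is a directed graph with node set $V\cup\{s,t\}$, where $n:=|V|\ge1$. Each arc $r$ has cost $a_r+\sum_{k=1}^K\lambda_kb_{k,r}$ with $a_r,b_{k,r}\in\mathbb N_0$, and $\lambda$ ranges over $\Lambda:=\mathbb R^K_{\ge0}$. We let $U$ be the sum of all coefficients plus two.

A cut is identified with the set $T\subseteq V$ of nodes on its sink side. Its cost is denoted by $f(T,\lambda)$, and $f(\lambda):=\min_Tf(T,\lambda)$.

**Definition 1.1.** A cut $T$ is a *$(1+\varepsilon)$-approximation* for $\lambda$ if $f(T,\lambda)\le(1+\varepsilon)f(\lambda)$. A set of cuts is a *$(1+\varepsilon)$-approximation set* if it contains such a cut for every $\lambda\in\Lambda$.

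Source-sink monotonicity requires costs to be nondecreasing on source arcs, nonincreasing on sink arcs, and constant elsewhere. For nonnegative coefficients, this takes the following form.

**Definition 1.2.** An instance is *monotone* if parameters occur only on arcs $(s,v)$ with $v\in V$.

The cost function of a monotone instance can be written as
$$f(T,\lambda)=a(T)+\sum_{v\in T}\lambda^\top b_v,\tag{1}$$
where $a:2^V\to\mathbb N_0$ is submodular and $b_v\in\mathbb N_0^K$.

### 1.1 Related Literature

Without monotonicity, exponentially many cuts can be needed to solve the problem exactly, already for $K=1$ [4]. For monotone instances with $K=1$, minimum cuts can be chosen nested, so $n+1$ cuts suffice [7, 16]. Allman, Lo, and McCormick [1] show that monotone instances with two parameters can again require exponentially many cuts.

Helfrich et al. [9] give a general grid method that yields a $(1+\varepsilon)$-approximation set from $O((\frac1\varepsilon\log\frac U\varepsilon)^K)$ minimum cut computations. From [1], they conclude that an FPTAS is the best possible result even for monotone instances. This leaves open which dependence on $\varepsilon$ is necessary. Other general methods appear in [5, 10, 11, 15], and [14] is a survey. To our knowledge, none of these methods exploits monotonicity, and no matching bounds on the exponent were known for cuts with $K\ge2$.

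The benchmark from convex geometry is $K/2$. A convex body of unit diameter in $\mathbb R^{K+1}$ can be approximated within distance $\varepsilon$ by a polytope with $O(\varepsilon^{-K/2})$ facets [6] or vertices [3].

Our proofs build on three earlier ideas:

- Layered networks with rapidly decreasing weights are the classical source of exponential examples [4].
- Nesting copies of a configuration on a grid, so that old directions are shared and only new, steeper directions are expensive, is used for long monotone paths in line arrangements by Matoušek [13] and Balogh et al. [2]. We need a $K$-dimensional counterpart that also controls distances.
- Approximating a problem by solving a random perturbation exactly is known from smoothed analysis; see Kelner and Nikolova [12].

### 1.2 Our Contribution

In Section 2, we prove the lower bound. Let $K\ge2$, let $\gamma<\gamma_K$, and let $\varepsilon$ be sufficiently small. We construct a monotone instance with $n=O(\log\frac1\varepsilon)$ and $U=\varepsilon^{-O(1)}$ for which every $(1+\varepsilon)$-approximation set has at least $\varepsilon^{-\gamma}$ cuts. This bounds the size of the output, so it applies to all algorithms and needs no complexity assumption.

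In Section 3, we show that every monotone instance has a $(1+\varepsilon)$-approximation set with $O(n^K\varepsilon^{-\gamma_K}\log^K\frac U\varepsilon)$ cuts. A randomized algorithm finds one, with the same exponent in its expected running time.

Section 4 treats non-monotone instances and general submodular functions. The exponents of $1/\varepsilon$ compare as follows.

| | $K=2$ | $K=3$ | $K=4$ | general $K$ |
|---|---|---|---|---|
| Upper bound of [9] | $2$ | $3$ | $4$ | $K$ |
| Lower bound without monotonicity | $1$ | $3/2$ | $2$ | $K/2$ |
| Optimal exponent with monotonicity | $2/3$ | $6/5$ | $12/7$ | $K(K-1)/(2K-1)$ |

## 2 A Lower Bound for Monotone Instances

We begin with an outline. The instance consists of levels that read the parameter vector digit by digit. A digit is a point of a finite set $P\subseteq\mathbb Z^K$, and each node performs a linear threshold test. Once a level has identified its digit $p$, the later levels must subtract $p$ from their input.

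This subtraction is the obstacle. In a monotone instance, all tests are nondecreasing in $\lambda$, and a node on the source side can only attract other nodes to that side. Hence, $-p$ has to be expressed as a nondecreasing function of nondecreasing tests. The following definition captures this requirement.

**Definition 2.1.** A *form* is a linear function on $\mathbb R^K$ with integer coefficients. A finite list $\mathcal F$ of forms is *pointed* if all its members are positive on a common vector. It is *spanning* if it spans the space of linear functions.

A *monotone representation* over $\mathcal F$ of a form $\xi$ on a finite set $P\subseteq\mathbb Z^K$ is an identity
$$\xi(p)=\sum_{\pi\in\mathcal F}\Psi_\pi(\pi(p))\qquad\text{for all }p\in P$$
with nondecreasing functions $\Psi_\pi:\pi(P)\to\mathbb Q$. Its *slope* is the least common Lipschitz constant of the $\Psi_\pi$. Its *size* is the largest number of values taken by one of them.

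A *$(\nu,\beta)$-system* consists of a list $\mathcal F$ and sets $P_L\subseteq\mathbb Z^K$, one for each real $L\ge1$, with two properties:

**(A)** $|P_L|=\Omega(L^\nu)$, and all points of $P_L$ have norm $O(L)$.

**(B)** Every form $\xi$ has a monotone representation over $\mathcal F$ on $P_L$ of slope $O(1)$ and size $O(L^\beta)$.

The hidden constants may depend on the system and on $\xi$, but not on $L$. A system is pointed or spanning if its list is.

We first show that a spanning $(\nu,\beta)$-system yields every exponent below $\nu/(1+\beta)$. Afterwards, we construct pointed systems with $\nu$ close to $K-1$ and $\beta$ close to
$$\kappa:=\frac{K-1}{K}.$$
This suffices because $(K-1)/(1+\kappa)=\gamma_K$.

**Proposition 2.2.** *Suppose that a spanning $(\nu,\beta)$-system exists, and let $0<\gamma<\nu/(1+\beta)$. For all sufficiently small $\varepsilon>0$, there is an instance with $n=O(\log\frac1\varepsilon)$ and $U=\varepsilon^{-O(1)}$ for which every $(1+\varepsilon)$-approximation set has at least $\varepsilon^{-\gamma}$ cuts. If the system is pointed, the instance is monotone.*

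*Proof.* **Tests.** Write $P=P_L$. For each $\xi\in\mathcal F$, take a representation $(\Psi_{\xi,\pi})_{\pi\in\mathcal F}$ of $-\xi$ as in (B). Let the integer $C\ge1$ bound all their slopes, independently of $L$.

A *test* $e$ consists of a form $\pi_e\in\mathcal F$ and two consecutive elements of $\pi_e(P)$ on which some $\Psi_{\xi,\pi_e}$ takes different values. Let $\theta_e$ be the midpoint of these elements and $d_e\ge1$ their distance. The set $E$ of tests has cardinality $O(L^\beta)$.

Define $x(p)\in\{0,1\}^E$ by setting $x_e(p)=1$ if and only if $\pi_e(p)>\theta_e$. Writing each $\Psi_{\xi,\pi}$ as a constant plus its jumps gives affine functions $r_\xi(x)=r_{\xi,0}+\sum_er_{\xi,e}x_e$ with
$$r_\xi(x(p))=-\xi(p)\quad\text{for }p\in P,\qquad 0\le r_{\xi,e}\le Cd_e.\tag{2}$$
Since $\mathcal F$ is spanning, (2) shows that $p\mapsto x(p)$ is injective.

Set
$$M:=2+4\max_{\pi\in\mathcal F,\,p\in P}|\pi(p)|,\qquad W:=8C|E|+1.$$
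Then $MW=O(L^{1+\beta})$. We now fix $L$ so large that $\log|P|/\log(MW)>\gamma$. All quantities defined so far are constants from here on.

**Levels.** For $\ell\in\mathbb N$, $x=(x^0,\dots,x^{\ell-1})\in(\{0,1\}^E)^\ell$, and $z\in\mathbb R^K$, define
$$H(x,z):=\sum_{i=0}^{\ell-1}W^{-i}\sum_{e\in E}x^i_e\Big[\pi_e(z)+\sum_{j<i}M^{-j}r_{\pi_e}(x^j)-M^{-i}\theta_e\Big].$$
Given $(p^0,\dots,p^{\ell-1})\in P^\ell$, let $z^*:=\sum_iM^{-i}p^i$ and $x^*:=(x(p^0),\dots,x(p^{\ell-1}))$. We claim that
$$H(x^*,z^*)-H(x,z^*)\ge\tfrac18(MW)^{-\ell}\qquad\text{for all }x\ne x^*.\tag{3}$$

Let $i$ be the first level on which $x$ and $x^*$ differ. Let $\Delta\ge1$ be the sum of $d_e$ over the entries of this level in which they differ. By (2), the bracket belonging to $(i,e)$ equals
$$M^{-i}\Big(\pi_e(p^i)-\theta_e+\sum_{j>i}M^{i-j}\pi_e(p^j)\Big).$$
The last sum has absolute value at most $1/4$, whereas $|\pi_e(p^i)-\theta_e|\ge d_e/2$. Thus, the bracket has absolute value at least $M^{-i}d_e/4$, and it is positive exactly if $x_e(p^i)=1$.

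Now replace $x^i$ by $x(p^i)$. The terms of earlier levels do not change, and those of level $i$ gain at least $(MW)^{-i}\Delta/4$. By (2), each bracket of a later level changes by at most $M^{-i}C\Delta$. The later levels therefore lose at most
$$\sum_{j>i}W^{-j}|E|\,M^{-i}C\Delta\le(MW)^{-i}\Delta\,\frac{C|E|}{W-1}=(MW)^{-i}\frac\Delta8 .$$
So $H$ increases by at least $(MW)^{-i}/8$. Repeating this step leads to $x^*$, which proves (3).

**The graph.** Choose a basis $y^1,\dots,y^K\in\mathbb Z^K$ of $\mathbb R^K$. In the pointed case, choose it inside the nonempty open cone on which all forms of $\mathcal F$ are positive. The coordinates of the points $z^*$ in this basis are bounded in absolute value by an integer $N$ independent of $\ell$. With $z(\lambda):=\sum_k(\lambda_k-N)y^k$, every $z^*$ equals $z(\lambda^*)$ for some $\lambda^*\in[0,2N]^K$.

Let $V:=\{0,\dots,\ell-1\}\times E$. Expanding $H$ gives
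$$H(x,z(\lambda))=\sum_{v\in V}x_v(\alpha_v+c_v^\top\lambda)-\sum_{u\ne v}J_{uv}\,x_u(1-x_v),$$
where we have used $x_ux_v=x_u-x_u(1-x_v)$. We have $J_{uv}\ge0$ by (2), and $c_v\ge0$ in the pointed case. With superscripts $+$ and $-$ denoting componentwise positive and negative parts, introduce

- arcs $(u,v)$ of cost $J_{uv}$,
- arcs $(s,v)$ of cost $\alpha_v^++(c_v^+)^\top\lambda$,
- arcs $(v,t)$ of cost $\alpha_v^-+(c_v^-)^\top\lambda$.

The cut $\{v:x_v=0\}$ has cost $-H(x,z(\lambda))$ plus a term independent of $x$. In the pointed case, the instance is monotone.

The series $\sum W^{-i}$ and $\sum M^{-j}$ converge. Hence, on $[0,2N]^K$, the cost of every cut is bounded by a constant $\Gamma$ independent of $\ell$. Choose $\ell$ maximal with $\varepsilon\Gamma<\frac18(MW)^{-\ell}$. By (3), the cut given by $x^*$ is the only $(1+\varepsilon)$-approximation for $\lambda^*$. These cuts are distinct, and their number is
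$$|P|^\ell=\Omega\big(\varepsilon^{-\log|P|/\log(MW)}\big).$$
This is at least $\varepsilon^{-\gamma}$ for small $\varepsilon$.

Finally, $n=\ell|E|=O(\log\frac1\varepsilon)$. Multiplying all costs by a suitable constant times $(MW)^\ell$ makes the coefficients integral and gives $U=\varepsilon^{-O(1)}$. ∎

It remains to construct pointed systems. The next lemma provides sets of nearly $L^{K-1}$ points that admit monotone representations over some new forms, while any prescribed old forms take few values on them.

**Lemma 2.3.** *Let $K\ge2$, $\eta>0$, and let $\mathcal F$ be a pointed, possibly empty, list. There are a spanning list $\mathcal G$ such that $\mathcal F\cup\mathcal G$ is pointed, and sets $D_L\subseteq\mathbb Z^K$ for $L\ge1$, such that:*

*(a) $|D_L|=\Omega(L^{K-1-\eta})$, and all points of $D_L$ have norm $O(L)$.*

*(b) $|\pi(D_L)|\le L^{\kappa+\eta}$ for all $\pi\in\mathcal F$.*

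*(c) Every form has a monotone representation over $\mathcal G$ on $D_L$ of slope $O(1)$.*

*Proof.* The forms of $\mathcal F$ are positive on some primitive integer vector. After a unimodular change of coordinates, we may assume that this vector is $(0,\dots,0,1)$.

Let $m\ge K$ be a large integer, let $q:=6m$, and let $\tau\in\mathbb N_0$ be maximal with $q^{K\tau}\le L$. Define $D_L$ as the set of all $u\in\mathbb Z^K$ with coordinates
$$u_k=\sum_{j=0}^{K\tau-1}u_{k,j}\,q^j,\qquad u_{k,j}\in\{0,\dots,m-1\},\qquad u_{k,j}=0\ \text{ if }K\mid j.$$
Digits whose index is out of range are taken to be zero.

We have $|D_L|=m^{K(K-1)\tau}$. For $\pi\in\mathcal F$, the value $\pi(u)$ is determined by the integers $\pi(u_{1,j},\dots,u_{K,j})$ at the $(K-1)\tau$ free positions. Each of them takes at most $\|\pi\|_1m$ values, so $|\pi(D_L)|\le(\|\pi\|_1m)^{(K-1)\tau}$. Both $\log_qm$ and $\log_q(\|\pi\|_1m)$ tend to $1$ as $m\to\infty$. Hence, (a) and (b) hold for large $m$.

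Let $\mathcal G$ consist of the forms
$$\sigma_i^\pm(u):=u_K\pm q\,(q^iu_i+u_K),\qquad i=1,\dots,K-1.$$
This list is spanning. All its members equal $1$ on $(-q^{-1},\dots,-q^{-(K-1)},1)$. This vector tends to $(0,\dots,0,1)$ as $m\to\infty$, so $\mathcal F\cup\mathcal G$ is pointed for large $m$. Fix such an $m$.

To prove (c), write $\sigma_i^\pm(u)=\sum_{j\ge0}w^\pm_{i,j}q^j$ with
$$w_{i,j}^\pm:=u_{K,j}\pm(u_{i,j-i-1}+u_{K,j-1}),$$
and define
$$\chi_i^\pm(u):=\sum_{j\equiv i+1\ (\mathrm{mod}\ K)}w^\pm_{i,j}\,q^{j-1}.$$
If $j\equiv i+1\pmod K$, then $u_{i,j-i-1}=0$, and so $w^+_{i,j}-w^-_{i,j}=2u_{K,j-1}$. As $i$ runs from $1$ to $K-1$, every free digit of $u_K$ is collected once. Therefore,
$$\sum_{i=1}^{K-1}\big(\chi_i^+(u)-\chi_i^-(u)\big)=2u_K.\tag{4}$$

Next, we show that
$$|\chi_i^\pm(u)-\chi_i^\pm(\bar u)|\le\frac3q\,|\sigma_i^\pm(u)-\sigma_i^\pm(\bar u)|\qquad\text{for }u,\bar u\in D_L.\tag{5}$$
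Let $d_j$ be the difference between the values of $w^\pm_{i,j}$ at $u$ and $\bar u$. Then $|d_j|\le3(m-1)\le(q-1)/2$. If all $d_j$ vanish, both sides of (5) are zero. Otherwise, let $j$ be the largest index with $d_j\ne0$. Since $\sum_{l<j}|d_l|q^l\le q^j/2$, the $\sigma$-values differ by at least $(|d_j|-\frac12)q^j$. The $\chi$-values differ by at most $(|d_j|+\frac12)q^{j-1}$. This gives (5).

By (5) and $q\ge6K$, the rule
$$\Theta_{\sigma_i^\pm}\big(\sigma_i^\pm(u)\big):=\sigma_i^\pm(u)\mp(K-1)\chi_i^\pm(u)$$
defines a function on $\sigma_i^\pm(D_L)$ whose difference quotients lie in $[\frac12,\frac32]$. Since $\sigma_i^+(u)+\sigma_i^-(u)=2u_K$, equation (4) yields
$$\sum_{\sigma\in\mathcal G}\Theta_\sigma(\sigma(u))=0\qquad\text{for all }u\in D_L.$$

Now write a given form as $\xi=\sum_{\sigma\in\mathcal G}c_\sigma\sigma$ with rational $c_\sigma$, and let $\bar c:=\max_\sigma|c_\sigma|$. The functions $\Psi_\sigma(y):=c_\sigma y+2\bar c\,\Theta_\sigma(y)$ have difference quotients in $[0,4\bar c]$ and represent $\xi$. ∎

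The representations in Lemma 2.3 may have size of order $L$, which is too large. We therefore use $D_L$ only for the leading half of the digits. Its size is then the square root of the total scale, which is affordable since $\kappa\ge\frac12$.

**Lemma 2.4.** *Let $K\ge2$ and $\eta>0$. If a pointed $(\nu,\kappa+\eta)$-system exists, then so does a pointed spanning $\big(\frac{\nu+K-1-\eta}2,\ \kappa+\eta\big)$-system.*

*Proof.* Let $(\mathcal F,P_L)$ be the given system, and take $\mathcal G$ and $D_L$ from Lemma 2.3. Let $\mathcal F'$ be the concatenation of $\mathcal F$ and $\mathcal G$, which is pointed and spanning. Choose a positive integer $M=O(L)$ with $M\ge4|\pi(p)|$ for all $\pi\in\mathcal F'$ and $p\in P_L$. Set
$$P'_{L^2}:=\{Mu+p:\ u\in D_L,\ p\in P_L\}.$$

For $\pi\in\mathcal F'$ and two such points with $d:=\pi(u)-\pi(\bar u)\ge1$, we have
$$\pi(Mu+p)-\pi(M\bar u+\bar p)\ge Md-M/2\ge Md/2.\tag{6}$$
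Hence, $\pi(Mu+p)$ determines both $\pi(u)$ and $\pi(p)$. Since $\mathcal F'$ is spanning, $|P'_{L^2}|=|D_L||P_L|=\Omega(L^{\nu+K-1-\eta})$. All points have norm $O(L^2)$, so (A) holds.

For (B), let $\xi$ be a form. Take a representation $(\Psi_\pi)_{\pi\in\mathcal F}$ of $\xi$ on $P_L$ as in (B), and let the integer $C$ bound its slope for all $L$. The form $\xi':=\xi-C\sum_{\pi\in\mathcal F}\pi$ does not depend on $L$. By Lemma 2.3(c), it has a representation $(\Xi_\sigma)_{\sigma\in\mathcal G}$ on $D_L$ whose slope is at most a constant $C'$. Define
$$\Psi'_\pi\big(\pi(Mu+p)\big):=CM\pi(u)+\Psi_\pi(\pi(p))\qquad(\pi\in\mathcal F),$$
$$\Psi'_\sigma\big(\sigma(Mu+p)\big):=M\,\Xi_\sigma(\sigma(u))\qquad(\sigma\in\mathcal G).$$
These functions are well defined, and they sum to $M\xi(u)+\xi(p)=\xi(Mu+p)$.

In the situation of (6), the increment of $\Psi'_\pi$ for $\pi\in\mathcal F$ lies between $CMd-CM/2$ and $CMd+CM/2$. The difference quotient thus lies in $[0,3C]$. If $\pi(u)=\pi(\bar u)$, the quotient is one of $\Psi_\pi$ and lies in $[0,C]$. In the same way, (6) shows that the quotients of $\Psi'_\sigma$ lie in $[0,2C']$.

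Finally, $\Psi'_\pi$ takes at most $|\pi(D_L)|\cdot O(L^{\kappa+\eta})=O(L^{2(\kappa+\eta)})$ values. The function $\Psi'_\sigma$ takes at most $|\sigma(D_L)|=O(L)$ values, which satisfies the same bound because $2\kappa\ge1$. ∎

We can now state the main result.

**Theorem 2.5.** *Let $K\ge2$ and $0<\gamma<\gamma_K$. For all sufficiently small $\varepsilon>0$, there is a monotone instance with $n=O(\log\frac1\varepsilon)$ and $U=\varepsilon^{-O(1)}$ for which every $(1+\varepsilon)$-approximation set has at least $\varepsilon^{-\gamma}$ cuts. The hidden constants depend only on $K$ and $\gamma$.*

*Proof.* Choose $\eta>0$ with $\gamma<(K-1-2\eta)/(1+\kappa+\eta)$. The empty list together with $P_L=\{0\}$ is a pointed $(0,\kappa+\eta)$-system. After $r\ge1$ applications of Lemma 2.4, we obtain a pointed spanning $(\nu,\kappa+\eta)$-system with $\nu=(1-2^{-r})(K-1-\eta)$. For large $r$, we have $\nu\ge K-1-2\eta$, and Proposition 2.2 applies. ∎

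## 3 A Matching Approximation Algorithm

In this section, the instance is monotone and $0<\varepsilon<1$. We may assume that $\varepsilon$ is a power of two.

The algorithm covers the relevant parameter vectors by a few boxes. On each box, it perturbs the source arcs at random and solves the perturbed problem exactly. The main task is to bound the expected complexity of the perturbed problem.

The reduction to boxes relies on Corollary 2.10 and Lemma 2.11 in the arXiv version of [9]. With $\mathrm{LB}=1$, $\mathrm{UB}=U$, $\varepsilon'=\varepsilon/2$, and $\beta=1+\varepsilon/2$, they read as follows.

**Lemma 3.1** ([9]). *Let $R:=(K+1)!\,((2+\varepsilon)U/\varepsilon)^K$. For each $\lambda\in\Lambda$, there is a $\lambda'\in[1/R,R]^K$ such that every $(1+\frac\varepsilon2)$-approximation for $\lambda'$ is a $(1+\varepsilon)$-approximation for $\lambda$.*

Cover $[1/R,R]^K$ by $O(\log^K\frac U\varepsilon)$ boxes $\prod_k[\bar\lambda_k,2\bar\lambda_k]$, where the $\bar\lambda_k$ are powers of two. Fix one box. If $f(\bar\lambda)=0$, a minimum cut for $\bar\lambda$ has cost zero on the whole box.

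Otherwise, substitute $\lambda_k=\bar\lambda_k(1+\mu_k)$ with $\mu\in[0,1]^K$. By (1),
$$\frac{f(T,\lambda)}{f(\bar\lambda)}=g(T)+\mu^\top c(T),\qquad c(T):=\sum_{v\in T}c_v,$$
where $g$ is submodular, $c_v\ge0$, and $c_k(T)\le g(T)$ for all $k$. The minimum of this expression over $T$ lies in $[1,2]$.

Let $\delta:=\varepsilon/(2n)$. For $\omega\in[0,\delta]^V$, define
$$h(T,\mu):=g(T)+\mu^\top c(T)+\sum_{v\in T}\omega_v .$$
This is again a cut function. We call its minimizers at $\mu$ *optimal*. Since the perturbation lies in $[0,\varepsilon/2]$, we obtain:

**Observation 3.2.** If $T$ is optimal at $\mu$, then $T$ is a $(1+\frac\varepsilon2)$-approximation for the corresponding $\lambda$, and $c(T)\in[0,3]^K$.

Consider the polyhedron
$$\mathcal L_\omega:=\{(\mu,z):\ \mu\in[0,1]^K,\ z\le h(T,\mu)\text{ for all }T\subseteq V\}.$$
A cut that is optimal somewhere defines a nonempty bounded face, so it is optimal at a vertex. Hence, it suffices to count and enumerate the vertices.

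Let the $\omega_v$ be independent and uniform on $[0,\delta]$. For a $j$-dimensional face $Q$ of the cube, let $c^Q(T)\in\mathbb R^j$ consist of the components of $c(T)$ that belong to the free coordinates of $Q$.

**Lemma 3.3.** *With probability one, the following holds for every vertex $(\mu,z)$ of $\mathcal L_\omega$. If $\mu$ lies in the relative interior of a $j$-dimensional face $Q$, then there are pairwise disjoint sets $T_0,A_1,\dots,A_j$ such that:*

*(a) $T_i:=T_0\cup A_1\cup\dots\cup A_i$ is optimal at $\mu$ for $i=0,\dots,j$.*

*(b) Every optimal cut at $\mu$ is the union of $T_0$ and some of the $A_i$.*

*(c) The vectors $c^Q(A_1),\dots,c^Q(A_j)$ are linearly independent.*

*Proof.* By submodularity, the optimal cuts at $\mu$ are closed under union and intersection. Take a maximal chain $T_0\subsetneq\dots\subsetneq T_r$ of them, and set $A_i:=T_i\setminus T_{i-1}$. Every optimal cut $T$ lies between $T_0$ and $T_r$. Moreover, $(T\cap T_i)\cup T_{i-1}$ is optimal, so it equals $T_{i-1}$ or $T_i$. Thus, $T$ is the union of $T_0$ and some of the $A_i$.

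Since $(\mu,z)$ is a vertex, the vectors $c^Q(T)$ of the optimal cuts affinely span $\mathbb R^j$. Hence, the $c^Q(A_i)$ span $\mathbb R^j$.

The equations $h(T_i,\mu)=h(T_{i-1},\mu)$ place the vector $(\sum_{v\in A_i}\omega_v)_{i=1}^r$ in an affine subspace of dimension at most $j$ that depends only on $Q$ and the chain. This vector has a density, and there are finitely many faces and chains. So $r>j$ has probability zero. Therefore $r=j$, and (c) follows. ∎

We call $\rho:=|\det(c^Q(A_1),\dots,c^Q(A_j))|>0$ the *weight* of the vertex. Vertices of large weight are few for reasons of volume. Vertices of small weight are unlikely, and this is where monotonicity enters.

**Proposition 3.4.** *The expected number of vertices of $\mathcal L_\omega$ is at most $C_Kn^K\varepsilon^{-\gamma_K}$, where $C_K:=3^K(K!\,3^K+K^22^K)$.*

*Proof.* Each corner of the cube contributes one vertex. Fix a face $Q$ of dimension $j\ge1$, identify it with $[0,1]^j$, and consider the vertices over its relative interior. Set
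$$\gamma_j:=\frac{j(j-1)}{2j-1},\qquad \rho_0:=n^{-j}\varepsilon^{\gamma_j}.$$

**Weight at least $\rho_0$.** Associate with each vertex the simplex spanned by $c^Q(T_0),\dots,c^Q(T_j)$. It has volume $\rho/j!$ and lies in $[0,3]^j$. If $T$ is optimal at $\mu$ and $T'$ is optimal at $\mu'\ne\mu$, then adding the two optimality inequalities gives
$$(\mu-\mu')^\top\big(c^Q(T)-c^Q(T')\big)\le0.$$
Hence, the simplices of distinct vertices have disjoint interiors. The number of vertices of weight at least $\rho_0$ is therefore at most $j!\,3^j/\rho_0=j!\,3^jn^j\varepsilon^{-\gamma_j}$.

**Weight less than $\rho_0$.** Fix distinct nodes $v_1,\dots,v_j$. We count the vertices with $v_i\in A_i$ for all $i$, conditioning on $\omega_v$ for all other nodes $v$. For $i=0,\dots,j$, let
$$\Phi_i(\mu):=\min\Big\{h(T,\mu)-\sum_{l\le i}\omega_{v_l}\ :\ T\cap\{v_1,\dots,v_j\}=\{v_1,\dots,v_i\}\Big\}.$$
For $i\ge1$, let $\varphi_i:=\Phi_{i-1}-\Phi_i$. The map $\varphi=(\varphi_1,\dots,\varphi_j)$ is continuous and piecewise affine. It does not depend on $\omega_{v_1},\dots,\omega_{v_j}$.

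Each $\varphi_i$ is nonincreasing in every coordinate. Indeed, let $\mu\le\mu'$, let $T$ attain $\Phi_{i-1}(\mu)$, and let $T'$ attain $\Phi_i(\mu')$. Submodularity and $c(T\cap T')\le c(T')$ give
$$h(T\cap T',\mu')+h(T\cup T',\mu)\le h(T,\mu)+h(T',\mu').$$
Here, $T\cap T'$ is feasible for $\Phi_{i-1}$ and $T\cup T'$ is feasible for $\Phi_i$. So $\varphi_i(\mu')\le\varphi_i(\mu)$. Integrating first over $\mu_k$, we obtain
$$\int_{\{\mu\in Q:\ 0\le\varphi_i(\mu)\le\delta\}}|\partial_k\varphi_i|\,d\mu\le\delta\qquad\text{for all }i,k.\tag{7}$$

A *cell* is the set of all $\mu$ in the interior of $Q$ at which prescribed cuts are the unique minimizers for $\Phi_0,\dots,\Phi_j$. Cells are open and pairwise disjoint, and $\varphi$ is affine on each of them.

At a vertex being counted, Lemma 3.3 shows that $T_i$ is the unique minimizer for $\Phi_i$. Thus, $\mu$ lies in a cell with $|\det\nabla\varphi|=\rho\in(0,\rho_0)$, and
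$$\varphi(\mu)=(\omega_{v_1},\dots,\omega_{v_j}).$$
In such a cell $Z$, this equation has at most one solution. It has one with probability
$$\delta^{-j}\int_{Z\cap\varphi^{-1}([0,\delta]^j)}|\det\nabla\varphi|\,d\mu .$$
On $Z$, Hadamard's inequality gives
$$|\det\nabla\varphi|\le\rho_0^{(j-1)/j}\,|\det\nabla\varphi|^{1/j}\le\rho_0^{(j-1)/j}\sum_{i,k}|\partial_k\varphi_i|.$$

Summing over the cells and using (7), the expected count is at most $j^2\delta^{1-j}\rho_0^{(j-1)/j}$. There are at most $n^j$ choices of $v_1,\dots,v_j$. The expected number of vertices of weight less than $\rho_0$ is therefore at most
$$n^jj^2\Big(\frac{2n}\varepsilon\Big)^{j-1}n^{-(j-1)}\varepsilon^{(j-1)^2/(2j-1)}=j^22^{j-1}n^j\varepsilon^{-\gamma_j}.$$

The claim follows because the cube has $3^K$ faces and $\gamma_j\le\gamma_K$. ∎

Algorithm 1 summarizes the method. The number $p=O(n)$ of random bits per node is specified in the proof below.

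> **Algorithm 1.** Approximation of monotone multi-parametric minimum cuts.
>
> **Input:** A monotone instance and $0<\varepsilon<1$.
> **Output:** A $(1+\varepsilon)$-approximation set.
>
> For each box with lower corner $\bar\lambda$:
>
> 1. If $f(\bar\lambda)=0$, output a minimum cut for $\bar\lambda$ and go to the next box.
> 2. Draw each $\omega_v$ independently and uniformly from $\{i\delta2^{-p}:\ i=0,\dots,2^p-1\}$.
> 3. Traverse the vertices of $\mathcal L_\omega$ along its edges, starting at $\mu=0$. List all optimal cuts at each vertex.
> 4. Return to Step 2 as soon as more than $4C_Kn^K\varepsilon^{-\gamma_K}$ vertices, or more than $2^K$ cuts at one vertex, are found. If the traversal finishes, output the listed cuts.

**Theorem 3.5.** *For fixed $K$ and every monotone instance, Algorithm 1 returns a $(1+\varepsilon)$-approximation set of cardinality*
$$O\Big(n^K\,\varepsilon^{-\gamma_K}\log^K\frac U\varepsilon\Big).$$
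*Its expected running time is at most $\varepsilon^{-\gamma_K}$ times a polynomial in the instance size and $\log\frac1\varepsilon$.*

*Proof.* The vertices and bounded edges of a pointed polyhedron form a connected graph, so a finished traversal visits all vertices. Correctness follows from Observation 3.2 and Lemma 3.1. The cardinality bound is enforced by Step 4.

Each vertex is processed in polynomial time. Its optimal cuts can be listed with polynomial delay: fix the sides of the nodes one at a time, and test each branch by a minimum cut computation. Unless the traversal is aborted, at most $2^K+K$ inequalities are tight, and they determine a constant number of edge directions. The other endpoint of an edge is found by optimizing over the intersection of $\mathcal L_\omega$ with a line. A minimum cut computation is a separation oracle for $\mathcal L_\omega$, and all inequalities have polynomial encoding length. So this takes polynomial time by the equivalence of separation and optimization [8].

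It remains to show that a traversal finishes with probability at least $1/2$. For continuous $\omega$, it finishes with probability at least $3/4$ by Lemma 3.3, Proposition 3.4, and Markov's inequality.

Whether it finishes depends only on the signs of the slacks of all inequalities at all basic solutions. These slacks are $2^{O(n)}$ affine functions of $\omega$. The zero set of a nonconstant affine function meets at most a fraction $(n+1)2^{-p}$ of the grid cubes of side $\delta2^{-p}$. To see this, count along the coordinate whose coefficient is largest in absolute value. Hence, for a suitable $p=O(n)$, rounding $\omega$ down to the grid changes some sign with probability at most $1/4$. The rounded vector has the distribution used in Step 2. ∎

The instances of Theorem 2.5 have size polynomial in $\log\frac1\varepsilon$. Together with Theorem 3.5, this yields:

**Corollary 3.6.** *Fix $K\ge2$. Consider all $\gamma$ for which every monotone instance has, for every $0<\varepsilon<1$, a $(1+\varepsilon)$-approximation set of cardinality at most $\varepsilon^{-\gamma}$ times a fixed polynomial in the instance size. The infimum of these $\gamma$ is $\gamma_K$. The same holds with cardinality replaced by the expected time that a randomized algorithm needs to list such a set.*

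## 4 Applications to Related Problems

**General Multi-Parametric Minimum $s$-$t$-Cut Problem.** Without monotonicity, the list $\mathcal F$ need not be pointed. Take the $2K$ forms $p\mapsto\pm p_k$ and $P_L=\{0,\dots,\lfloor L\rfloor\}^K$. Every form is a nonnegative combination of these, so they give a spanning $(K,1)$-system.

By Proposition 2.2, for every $0<\gamma<K/2$ and all sufficiently small $\varepsilon$, some instance with $n=O(\log\frac1\varepsilon)$ and $U=\varepsilon^{-O(1)}$ requires $\varepsilon^{-\gamma}$ cuts. Parameters occur only on its source and sink arcs. Since $\gamma_K<K/2$, monotonicity cannot be dropped from Theorem 3.5.

**Multi-Parametric Submodular Minimization.** Consider objective (1) for an arbitrary submodular function $a:2^V\to\{0,\dots,U\}$ given by an evaluation oracle, where $b_v\in\mathbb N_0^K$ and $\sum_v\|b_v\|_1\le U$.

Section 3 uses the graph only to minimize $h$, possibly with some nodes fixed. Submodular function minimization [8] does this in oracle-polynomial time. Hence, Theorem 3.5 holds for this class, with instance size $n+\log U$. Theorem 2.5 shows that its exponent is optimal here as well.

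## 5 Conclusion

For source-sink monotone minimum cuts with a fixed number $K\ge2$ of parameters, the exponent $K$ of the grid method can be lowered to $K(K-1)/(2K-1)$, and no further. Monotonicity removes the dependence on $\varepsilon$ when there is one parameter. With more parameters, it improves on the exponent $K/2$ by exactly $K/(4K-2)$, which tends to $1/4$.

We have not tried to optimize the dependence on $n$. It also remains open whether a deterministic algorithm can attain the optimal exponent in its running time.

## References

[1] M. Allman, V. Lo, S. T. McCormick. Complexity of source-sink monotone 2-parameter min cut. *Operations Research Letters* 50, 2022.

[2] J. Balogh, O. Regev, C. Smyth, W. Steiger, M. Szegedy. Long monotone paths in line arrangements. *Discrete & Computational Geometry* 32:167–176, 2004.

[3] E. M. Bronshteyn, L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal* 16, 1975.

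[4] P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming* 26, 1983.

[5] I. Diakonikolas, M. Yannakakis. Succinct approximate convex Pareto curves. *SODA*, 2008.

[6] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10, 1974.

[7] G. Gallo, M. D. Grigoriadis, R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing* 18, 1989.

[8] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 2nd edition, 1993.

[9] S. Helfrich, A. Herzel, S. Ruzika, C. Thielen. An approximation algorithm for a general class of multi-parametric optimization problems. *Journal of Combinatorial Optimization* 44, 2022. arXiv:2109.10076.

[10] S. Helfrich, S. Ruzika, C. Thielen. Efficiently constructing convex approximation sets in multiobjective optimization problems. arXiv:2305.15166, 2023.

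[11] N. Katoh, T. Ibaraki. A parametric characterization and an ε-approximation scheme for the minimization of a quasiconcave program. *Discrete Applied Mathematics* 17, 1987.

[12] J. A. Kelner, E. Nikolova. On the hardness and smoothed complexity of quasi-concave minimization. *FOCS*, 2007.

[13] J. Matoušek. Lower bounds on the length of monotone paths in arrangements. *Discrete & Computational Geometry* 6:129–134, 1991.

[14] L. Nemesch, S. Ruzika, C. Thielen, A. Wittmann. A survey of exact and approximation algorithms for linear-parametric optimization problems. arXiv:2501.11544, 2025.

[15] L. Nemesch, S. Ruzika, C. Thielen, A. Wittmann. An adaptive algorithm for the approximation of general linear-parametric optimization problems. arXiv:2606.17552, 2026.

[16] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research* 26, 1978.
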